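# A Short Proof of Posterior Propriety for Bayesian Effect Selection in Structured Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the conditions for a proper posterior that Klein, Carlan, Kneib, Lang and Wagner (2019) state for structured additive regression with normal beta prime spike and slab priors. Choosing a basis among the columns of the design matrix bounds the Gaussian likelihood by a product of univariate kernels, after which every variance can be integrated on its own. No determinant estimate and no earlier propriety theorem is needed. We obtain the Gaussian sufficiency theorem in full, under weaker hypotheses, and the same bound handles distributional regression. Two of the original necessity claims, and the literal wording of the distributional theorems, are false. For these we give counterexamples and prove corrected statements.

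## 1 Introduction

Structured additive regression combines many effects in one predictor, and some of them usually carry improper priors. One must then check that the posterior can be normalised, since MCMC output need not reveal a failure (Hobert and Casella, 1996). Klein et al. (2019) give conditions for this when effects are selected through their normal beta prime spike and slab (NBPSS) prior. Their Theorem 1 treats Gaussian mean regression, and their Theorems 2 and 3 transfer it to distributional regression.

To see the difficulty, take a predictor with an intercept, a spatially structured effect and an unstructured effect on the same regions. The design matrix is rank deficient, so the two effects compete for the same directions. Integrating out the coefficients exactly leaves a determinant that couples their variances.

The closest earlier result is Theorem 2 of Sun et al. (2001), who extended Hobert and Casella (1996) by bounding such determinants for priors of inverse gamma type. Their work underlies the extensions to structured additive models (Fahrmeir and Kneib, 2009), distributional regression (Klein et al., 2015; Klein and Kneib, 2016) and non-normal random effects (Rubio, 2014). Román and Hobert (2012) obtain propriety in many of these Gaussian cases from a drift analysis of the Gibbs sampler. Michalak and Morris (2016) and Rao and Roy (2023) treat generalised linear mixed models, but require a random effects design of full column rank when the variance priors are improper.

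Our argument bounds the likelihood before integrating, so that the coupling never arises. It draws on three known ideas. Effects with a proper prior can be treated as offsets (Fernández et al., 1997). Passing to a submatrix of full rank is a familiar device, applied to observations by Chen et al. (2002) and applied here to columns. The reduction of a non-Gaussian model to a Gaussian submodel comes from Sun et al. (2001), Fahrmeir and Kneib (2009) and Klein et al. (2015). Our contributions are these:

- We prove Gaussian sufficiency from Pythagoras' theorem and one-dimensional integrals. One argument covers full rank and rank deficient designs, and it also reproves the sufficiency result of Sun et al. (2001).
- We remove the rank condition on the effects under selection and the restriction on their number.
- We prove the necessity claims that are true, and refute and correct the other two.
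- We derive both distributional theorems at once, with hypotheses corrected where counterexamples require it.

Section 2 fixes the model, Section 3 states the results, Section 4 gives the counterexamples and Section 5 concludes. Appendix A contains all proofs of the theorems. Numbering attributed to Klein et al. (2019) refers to their preprint. We have not seen its online appendix and use nothing from it.

## 2 Model Specification

### 2.1 Structured Additive Predictors

The propriety theorems concern predictors in mixed model representation,

$$
\eta=U\beta_0+\sum_{l=1}^{L+J}V_l\beta_l\in\mathbb R^n. \tag{M1}
$$

Here $U$ has full column rank $r$ and $V_l$ has $\kappa_l$ columns. The last $J$ effects are under selection and the first $L$ are not. Put

$$
V=(V_1,\dots,V_{L+J}),\qquad \kappa=\sum_l\kappa_l,\qquad t=\operatorname{rk}(U,V)-r\le\kappa .
$$

Throughout, $c$ and $C$ are positive finite constants that may change from line to line.

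### 2.2 Prior Distributions

Different effects are independent a priori. Writing $v_l$ for the variance $\tau_l^2$,

$$
p(\beta_0)\propto1,\qquad \beta_l\mid v_l\sim \mathrm N(0,v_lI_{\kappa_l}). \tag{M2}
$$

For $l\le L$, the variance has the possibly improper density

$$
p_l(v)=v^{-a_l-1}e^{-b_l/v},\qquad a_l\in\mathbb R,\quad b_l\ge0. \tag{M3}
$$

For $l>L$, it has the NBPSS prior

$$
v_l\mid\delta_l,\psi_l^2\sim\mathrm{Ga}\Big(\frac12,\frac1{2\rho_l(\delta_l)\psi_l^2}\Big),\qquad \psi_l^2\sim\mathrm{IG}(a_l,b_l),\qquad a_l,b_l>0, \tag{M4}
$$

where $\delta_l$ is a beta–Bernoulli indicator and $0<\rho_l(0)<\rho_l(1)=1$. Integrating out the hyperparameters leaves a probability density $p_l$. It is a mixture of the two densities proportional to

$$
v^{-1/2}\,\big(v+2\rho_l(\delta)b_l\big)^{-a_l-1/2},\qquad\delta=0,1. \tag{1}
$$

In particular, $p_l(v)\le Cv^{-a_l-1}$.

## 3 Propriety of the Posterior Distribution

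We call the posterior proper if the likelihood has a finite integral against the prior.

### 3.1 Gaussian Mean Regression

Let

$$
y=\eta+\varepsilon,\qquad\varepsilon\sim\mathrm N(0,wI_n),\qquad p_\varepsilon(w)=w^{-a_\varepsilon-1}e^{-b_\varepsilon/w}, \tag{2}
$$

with $a_\varepsilon\in\mathbb R$ and $b_\varepsilon\ge0$. Let $\mathrm{SSE}(y)$ be the squared distance from $y$ to the column space of $(U,V)$. Klein et al. (2019) consider the following conditions.

- **(b.1)** $a_l<b_l=0$ or $b_l>0$, for $l\le L$.
- **(b.2)** $\kappa_l+2a_l>0$, for $l\le L$.
- **(b.3)** $\kappa_l+2a_l>\kappa-t$, for $l\le L$.
- **(b.4)** $\kappa_l+2a_l-1>\kappa-t$, for $l>L$.
- **(b.5)** $n+2a_\varepsilon+2\sum_{l\le L}a_l>r+J$.
- **(b.6)** $n+2a_\varepsilon+2\sum_{l\le L}\min(0,a_l)>r+J$.
- **(b.7)** $\mathrm{SSE}(y)+2b_\varepsilon>0$.

Their Theorem 1 asserts that (b.1), (b.3), (b.4), (b.6) and (b.7) are sufficient. It also asserts that (b.1), (b.5) and (b.7) are necessary, together with (b.3) if $t=\kappa$ and with (b.2) if $t<\kappa$. The latter case is printed as $\kappa<t$, which cannot occur.

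We need only the following weaker forms of (b.3) and (b.6).

- **(b.3′)** $\kappa_l+2a_l>\kappa-t$, for those $l\le L$ with $a_l\le0$.
- **(b.6′)** $n+2a_\varepsilon+2\sum_{l\le L}\min(0,a_l)>r$.

Each condition that we use controls one end of one integral. Conditions (b.1) and (b.3′) control small and large $v_l$, while (b.7) and (b.6′) control small and large $w$.

**Theorem 1.** *Consider model (2) with (M1)–(M4).*

1. *Conditions (b.1), (b.3′), (b.6′) and (b.7) are sufficient for a proper posterior. In particular, so are (b.1), (b.3), (b.4), (b.6) and (b.7), whether $t=\kappa$ or $t<\kappa$.*
2. *Conditions (b.1), (b.2) and (b.6′) are necessary. Hence (b.3) is necessary if $t=\kappa$, and (b.5) is necessary once $r+J$ is replaced by $r$. Condition (b.7) is necessary if $n+2a_\varepsilon\ge r+t$, and so whenever $a_\varepsilon\ge0$.*

Appendices A.1 and A.2 contain the proof.

**Remark 1.** Example 1 shows that neither (b.5) nor (b.7) is necessary without qualification. If $t=\kappa$ and $a_\varepsilon\ge0$, Theorem 1 says that the posterior is proper exactly when (b.1), (b.2), (b.6′) and (b.7) hold.

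### 3.2 Distributional Regression

Now let the observations be conditionally independent with densities $p(y_i\mid\eta_{i1},\dots,\eta_{iK})$. The $K$ predictors are independent a priori and follow (M1)–(M4). In each we single out one effect and write

$$
\eta_k=U_k\beta_{0,k}+\sum_{l=1}^{L_k+J_k}V_{l,k}\beta_{l,k}+V_{\varepsilon,k}\beta_{\varepsilon,k},\qquad \beta_{\varepsilon,k}\mid w_k\sim\mathrm N(0,w_kI).
$$

The symbols $V_k,L_k,J_k,\kappa_k,r_k,t_k$ refer to the predictor without this last effect. The prior $p_{\varepsilon,k}$ of $w_k$ has parameters $a_{\varepsilon,k},b_{\varepsilon,k}$. It is of type (M3) in Theorem 2 of Klein et al. (2019) and of type (M4) in their Theorem 3. Set $d_k=b_{\varepsilon,k}$ in the first case and $d_k=0$ in the second. In both cases,

$$
p_{\varepsilon,k}(w)\le Cw^{-a_{\varepsilon,k}-1}e^{-d_k/w}. \tag{3}
$$

Let $S$ be a set of $\tilde n$ observations, and let a subscript $S$ select the corresponding rows. Klein et al. single out the largest effects and take $\tilde n=\min_k\dim\beta_{\varepsilon,k}$, but any choice is allowed here. Assume, for every $k$:

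- **(c.1)** $\int_{\mathbb R^K}p(y_i\mid x)\,dx<\infty$ for $i\in S$.
- **(c.2)** $p(y_i\mid\cdot)$ is bounded for $i\notin S$.
- **(c.3)** $\operatorname{rk}U_{k,S}=r_k$.
- **(c.4)** $\operatorname{rk}(U_{k,S},V_{k,S})=r_k+t_k$.
- **(c.5)** $\operatorname{rk}V_{\varepsilon,k,S}=\tilde n$.

By (c.5), the matrix $M_k=(V_{\varepsilon,k,S}V_{\varepsilon,k,S}')^{-1/2}$ exists. The normalised predictor $z_k=M_k\eta_{k,S}$ satisfies

$$
z_k=M_kU_{k,S}\beta_{0,k}+\sum_lM_kV_{l,k,S}\beta_{l,k}+\varepsilon_k,\qquad\varepsilon_k\mid w_k\sim\mathrm N(0,w_kI_{\tilde n}). \tag{4}
$$

This is a Gaussian mean regression with response $z_k$. Let $\mathrm{SSE}_k(z_k)$ be its residual sum of squares, defined as in Section 3.1. The remaining conditions are:

- **(c.6)** $a_{l,k}<b_{l,k}=0$ or $b_{l,k}>0$, for $l\le L_k$.
- **(c.7′)** $\kappa_{l,k}+2a_{l,k}>\kappa_k-t_k$, for those $l\le L_k$ with $a_{l,k}\le0$.
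- **(c.9′)** $\tilde n+2a_{\varepsilon,k}+2\sum_{l\le L_k}\min(0,a_{l,k})>r_k$.
- **(c.10)** $\mathrm{SSE}_k(z_k)+2d_k$ is bounded away from zero on the set where the likelihood of the observations in $S$ is positive.

Conditions (c.7′) and (c.9′) weaken the original (c.7) and (c.9). The original (c.8), which is the analogue of (b.4), is dropped.

In two respects we assume more than the original wording does. First, Klein et al. split the observations into integrable and bounded ones and ask only that $S$ contain one integrable observation. We require the split to be the one given by $S$. Second, they ask that $\mathrm{SSE}_k+2d_k$ be positive. Since this quantity depends on unknown parameters, we require positivity to be uniform, which is automatic if $d_k>0$. Examples 2–4 show that the conclusion fails without these changes.

**Theorem 2.** *Under (c.1)–(c.6), (c.7′), (c.9′) and (c.10), the posterior is proper. Each $w_k$ may have a prior of either type (M3) or type (M4).*

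Since $\mathrm{SSE}_k(0)=0$, condition (c.10) excludes an NBPSS prior on $w_k$ when the likelihood is positive everywhere. A stronger form of (c.1) covers that case.

**Theorem 3.** *Suppose that*

$$
\int_{\mathbb R^K}\sup_{\|u\|<1}p(y_i\mid x+u)\,dx<\infty\qquad\text{for }i\in S. \tag{5}
$$

*Then (c.10) in Theorem 2 can be replaced by $\int_0^1p_{\varepsilon,k}(w)\,dw<\infty$ for all $k$. Every NBPSS prior has this property.*

Appendix A.3 proves both theorems.

**Remark 2.** Condition (5) is the classical Wiener amalgam condition. For $K=1$ it holds for every bounded, integrable, unimodal likelihood, such as that of a positive Poisson count with log link.

## 4 Counterexamples

### 4.1 Gaussian Mean Regression

**Example 1: (b.5) and (b.7) are not necessary.** Take $n=2$, $L=0$, $J=1$, $U=(1,1)'$, $V_1=(1,-1)'$, $a_\varepsilon=-1/4$ and $b_\varepsilon=0$. Then $\mathrm{SSE}(y)=0$, so (b.7) fails, and (b.5) reads $3/2>2$.

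Integrating out the coefficients gives the $\mathrm N(0,4v_1+2w)$ density at $y_1-y_2$, which is at most $C(v_1+w)^{-1/2}$. Next,

$$
\int_0^\infty(v_1+w)^{-1/2}w^{-3/4}\,dw=Cv_1^{-1/4},
$$

and this is integrable against (1). The posterior is therefore proper for every $y$. Here $t=\kappa$. Adding a second NBPSS effect with $V_2=V_1$ replaces $v_1$ by $v_1+v_2\ge v_1$ and gives an example with $t<\kappa$.

### 4.2 Distributional Regression

In the following examples, $K=1$ and the effect singled out is the only penalised one. The original conditions (c.3)–(c.9) hold in each of them.

**Example 2: one integrable observation in $S$ is not enough.** Take Poisson responses $y=(1,0)'$ with log link, $U=V_\varepsilon=I_2$, $S=\{1,2\}$ and $w\sim\mathrm{IG}(1,1)$. The first likelihood factor is integrable, the second is bounded, and (c.10) holds. But the second factor, $\exp(-e^{\eta_2})$, has infinite integral over the second flat coefficient.

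For the next two examples, let $p(y\mid\eta)=g(y-\eta)$, where $g(x)\propto|x|^{-1/2}e^{-|x|}$ and $g(0)=0$. Take $y_1=y_2=0$. Both observations are integrable.

**Example 3: outside $S$, integrability cannot replace boundedness.** Let $\eta_1=\eta_2=\beta_0+\beta_\varepsilon$, $S=\{1\}$ and $w\sim\mathrm{IG}(1,1)$. The likelihood is proportional to $|\eta_1|^{-1}e^{-2|\eta_1|}$, which is not integrable in $\beta_0$.

**Example 4: pointwise positivity in (c.10) is not enough.** Let $r=0$, $\eta=\beta_\varepsilon\in\mathbb R^2$ and $S=\{1,2\}$, with an NBPSS prior on $w$. Then $\mathrm{SSE}=\|\eta\|^2>0$ wherever the likelihood is positive. Writing $\eta=\sqrt w\,Z$ with $Z$ standard normal shows that the mean likelihood given $w\le1$ is at least $cw^{-1/2}$. By (1), the prior density is also at least $cw^{-1/2}$ there. The integral over $w$ diverges.

## 5 Summary and Discussion

All the sufficiency results rest on one bound, Lemma 1 below. Its proof also explains the rank condition. A basis of the design omits $\kappa-t$ columns, so effect $l$ keeps at least $\kappa_l-(\kappa-t)$ of them, and each retained column supplies a factor $v_l^{-1/2}$ for large $v_l$. Effects with proper priors need no such factor. Part 1 of Theorem 1 therefore holds with any proper variance priors in place of the NBPSS priors.

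In distributional regression, (c.1) remains a real restriction. It fails, for instance, for binary responses with the logit link, which call for other arguments such as those of Rao and Roy (2023).

## Appendix A: Proofs

All integrands are nonnegative, so Tonelli's theorem permits any order of integration.

### A.1 A Bound for the Marginal Likelihood

Let $m(y\mid w)$ be the integral of the likelihood $(2\pi w)^{-n/2}\exp\{-\|y-\eta\|^2/(2w)\}$ against the prior of all coefficients and all $v_l$.

**Lemma 1.** *Under (b.1), (b.3′) and (b.6′), there are $q>-a_\varepsilon$ and $C$ such that*

$$
m(y\mid w)\le C\,w^{-q}\,e^{-\mathrm{SSE}(y)/(2w)}\qquad\text{for all }y\in\mathbb R^n,\ w>0.
$$

*Proof.* Add $t$ columns of $V$ to $U$ so that the columns of the resulting matrix $W$ form a basis of the column space of $(U,V)$. Only $\kappa-t$ columns are omitted, so the number $s_l$ taken from $V_l$ satisfies

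$$
s_l\ge\kappa_l-(\kappa-t). \tag{6}
$$

Let $\theta$ collect the coefficients of the columns of $W$. Fix the variances and the omitted coefficients. The contribution of the latter to $\eta$ lies in the column space of $W$. By Pythagoras' theorem, there is thus a $\hat\theta$, not depending on $\theta$, with

$$
\|y-\eta\|^2=\mathrm{SSE}(y)+\|W(\theta-\hat\theta)\|^2\ \ge\ \mathrm{SSE}(y)+\lambda\sum_i(\theta_i-\hat\theta_i)^2,
$$

where $\lambda>0$ depends only on $W$.

Each kernel $\exp\{-\lambda(\theta_i-\hat\theta_i)^2/(2w)\}$ has integral $C\sqrt w$ against a flat prior. Its integral against $\mathrm N(0,v)$ is at most $C\min(1,w/v)^{1/2}$: bound either the kernel by $1$ or the normal density by $v^{-1/2}$. These bounds do not involve $\hat\theta$, so the normal priors of the omitted coefficients integrate to one. Hence

$$
m(y\mid w)\le C\,w^{-(n-r)/2}e^{-\mathrm{SSE}(y)/(2w)}\prod_{l=1}^{L+J}\int_0^\infty\min(1,w/v)^{s_l/2}\,p_l(v)\,dv .
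$$

If $p_l$ is integrable, the $l$-th factor is at most a constant. This covers all effects under selection.

Otherwise $l\le L$, and $a_l\le0$ by (b.1). Then $p_l(v)\le Cv^{\gamma_l-1}$, where $\gamma_l=-a_l$ if $a_l<0$. If $a_l=0$, any $\gamma_l>0$ will do, because then $b_l>0$. By (6) and (b.3′) we have $s_l+2a_l>0$, so in both cases we can arrange $0<\gamma_l<s_l/2$. Substituting $v=wu$ bounds the factor by

$$
Cw^{\gamma_l}\int_0^\infty\min(1,1/u)^{s_l/2}u^{\gamma_l-1}\,du\le Cw^{\gamma_l}.
$$

The claimed bound follows with $q=(n-r)/2-\sum\gamma_l$, the sum being over the improper $p_l$. By (b.6′), $q>-a_\varepsilon$ once the $\gamma_l$ with $a_l=0$ are small enough. ∎

### A.2 Proof of Theorem 1

*Sufficiency.* By Lemma 1,

$$
\int_0^\infty m(y\mid w)\,p_\varepsilon(w)\,dw\le C\int_0^\infty w^{-(q+a_\varepsilon)-1}\exp\Big\{-\frac{\mathrm{SSE}(y)+2b_\varepsilon}{2w}\Big\}\,dw .
$$

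This is finite because $q+a_\varepsilon>0$ and (b.7) holds.

*Necessity of (b.1) and (b.6′).* In the rest of this proof, constants may depend on $y$. Let $w\ge1$ and let all $v_l\le w$. Given these variances, consider the coefficients with $\|\beta_0\|^2\le w$ and $\|\beta_l\|^2\le v_l$ for all $l\ge1$. They have prior mass $cw^{r/2}$ and satisfy $\|y-\eta\|^2\le Cw$. Therefore

$$
m(y\mid w)\ge c\,w^{-(n-r)/2}\prod_{l=1}^{L+J}\int_0^wp_l(v)\,dv,\qquad w\ge1 .
$$

Each factor of the product is at least a positive constant. If (b.1) fails, one factor is infinite. If $a_l<0$, integration over $[w/2,w]$ shows that the $l$-th factor is at least $cw^{-a_l}$. Propriety thus requires (b.1) and

$$
\int_1^\infty w^{-(n-r)/2-\sum_{l\le L}\min(0,a_l)-a_\varepsilon-1}\,dw<\infty,
$$

which is (b.6′). Since $a_l\ge\min(0,a_l)$, this implies (b.5) with $r$ in place of $r+J$.

*Necessity of (b.2).* For $l\le L$, the variance $v_l$ enters the posterior only through

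$$
v_l^{-\kappa_l/2-a_l-1}\exp\{-(b_l+\|\beta_l\|^2/2)/v_l\}.
$$

If $\kappa_l+2a_l\le0$, the integral of this expression diverges at infinity for every $\beta_l$. When $t=\kappa$, conditions (b.2) and (b.3) coincide.

*Necessity of (b.7).* Suppose that $\mathrm{SSE}(y)=b_\varepsilon=0$. Then $y=X\beta^*$ for some $\beta^*$, where $X=(U,V)$ has rank $r+t$. For $w\le1$, the set

$$
\{\beta:\ \|\beta-\beta^*\|\le1,\ \|X(\beta-\beta^*)\|^2\le w\}
$$

has volume at least $cw^{(r+t)/2}$. On it the likelihood is at least $cw^{-n/2}$. The marginal prior density of $\beta$ is at least $c$ there, as one sees by restricting all $v_l$ to $[1,2]$. Hence

$$
m(y\mid w)\,p_\varepsilon(w)\ge c\,w^{-(n-r-t)/2-a_\varepsilon-1},\qquad w\le1,
$$

which is not integrable if $n+2a_\varepsilon\ge r+t$. ∎

### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $F(z)$ be the likelihood of the observations in $S$, as a function of $z=(z_1,\dots,z_K)$. It is integrable by (c.1), because $z$ is an invertible linear transform of their predictors. By (c.2), the full likelihood is at most $CF(z)$.

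Let $m_k$ be the function $m$ of Appendix A.1 for model (4). By prior independence of the predictors, the normalising constant is at most

$$
C\int F(z)\prod_{k=1}^K\Big[\int_0^\infty m_k(z_k\mid w)\,p_{\varepsilon,k}(w)\,dw\Big]dz. \tag{7}
$$

By (c.3) and (c.4), model (4) has ranks $r_k$ and $t_k$. Conditions (c.6), (c.7′) and (c.9′) are then the hypotheses of Lemma 1, which supplies exponents $q_k>-a_{\varepsilon,k}$. By (3) and (c.10), wherever $F(z)>0$ the $k$-th bracket is at most

$$
C\int_0^\infty w^{-(q_k+a_{\varepsilon,k})-1}e^{-c/w}\,dw<\infty .
$$

This bound does not depend on $z$, so (7) is finite. ∎

*Proof of Theorem 3.* Let $F^+(z)$ be the product over $i\in S$ of the suprema in (5), expressed as a function of $z$. It is integrable, and $F(z)\le F^+(z+u)$ for all $z$ and all $u$ in a fixed ball around zero. Hence $F(z)\le C\,\mathrm E\,F^+(z+Z)$ for a standard normal vector $Z$.

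Adding an independent $Z$ to (4) changes each error variance from $w_k$ to $1+w_k$. So (7) remains an upper bound when $F$ is replaced by $F^+$ and $m_k(z_k\mid w)$ by $m_k(z_k\mid1+w)$. By Lemma 1, the $k$-th bracket is now at most

$$
C\int_0^\infty(1+w)^{-q_k}p_{\varepsilon,k}(w)\,dw
$$

for every $z$. This integral converges at zero by assumption, and at infinity by (3) and $q_k+a_{\varepsilon,k}>0$. ∎
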